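# One-Sided Transitive Approximation Under Rulebooks: An Interval-Order Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rulebooks describe planning objectives whose priorities are only partially ordered. The recent RA\*pex algorithm approximates the rulebook-optimal solutions using ε-rule-dominance, and its correctness rests on the one-sided transitivity of this relation. The relation, however, can accept an unbounded loss in a rule even when all higher-priority rules are tied. We determine how far this guarantee can be improved for any fixed rulebook with additive costs. A one-sided transitive relation that bounds all such losses and always admits polynomial-size solution sets exists if and only if the priorities form an *interval order*. For every other rulebook, every such relation requires exponentially many solutions on some graphs, whatever the approximation factor. For interval orders, we give the exact worst-case number of solutions when costs lie in a given positive range, and a fully polynomial algorithm whose exponent in $1/\varepsilon$ is optimal. For arbitrary rulebooks, we characterize the sets of rules whose losses can be bounded simultaneously.

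## 1 Introduction

A robot must usually weigh several objectives, some of which take precedence over others. The *rulebooks* formalism [5] expresses this through a preorder on the objectives: a path may be worse in one rule provided that it is better in a rule of higher priority. As in classical multi-objective search (MOS), the number of optimal cost vectors can be exponential in the size of the graph [7], which makes approximation necessary.

Muhammetkulyyev, Salzman and Wongpiromsarn [9] recently introduced ε-rule-dominance and the RA\*pex algorithm for this purpose. They identify *one-sided transitivity* as the property that makes their search correct: a path that represents $y$ also represents everything that $y$ rule-dominates. Their relation pays for this property with a weak guarantee. With two rules $r_1>r_2$ and any positive tolerance, a path of cost $(1,10^6)$ is an acceptable substitute for a path of cost $(1,1)$. They examine one stricter definition and show that it is not one-sided transitive. This leaves open whether some other definition does better.

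Without priorities, the limits of approximation are well understood. For a fixed number of objectives, approximate Pareto sets of polynomial size always exist [10]. They can be made exact in one prescribed objective but not in two [8,12], and Bazgan et al. [1] classify further kinds of partial exactness. An approximate Pareto set bounds the loss in every rule, but component-wise approximation is not one-sided transitive once priorities are present. Exact rule-dominance bounds losses and is transitive, but needs exponentially many solutions. Thus, any two of *bounded losses*, *one-sided transitivity* and *polynomial size* are available.

This paper determines when all three are. We make three contributions, for a fixed rulebook with additive costs.

First, we show that the losses in a set $F$ of rules can be bounded, while keeping the other two properties, exactly when the sets of rules that outrank the members of $F$ are nested. Otherwise, *every* one-sided transitive relation that bounds these losses by a finite factor needs exponentially many solutions (Theorem 1). For the set of all rules, the condition says that the priorities form an interval order (Theorem 5). Two unrelated pairs of ranked rules already violate it.

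Second, in the nested case we determine the worst-case number of solutions exactly, for costs in a range $[1,W]$ (Theorem 2). We also give an algorithm whose exponent in $1/\varepsilon$ cannot be lowered (Theorem 3).

Third, we measure the blow-up outside interval orders in terms of the largest integer cost. The bound is tight up to logarithmic factors for series-parallel rulebooks (Theorem 4).

Interval orders have appeared before in preference reasoning. Santhanam, Basu and Honavar [11] show that they characterize the transitivity of a different, exact dominance relation. Rule-dominance is transitive for every rulebook, and here interval orders govern the size of approximations instead.

## 2 Preliminaries

This section fixes notation and states the known results that we use.

### 2.1 Multi-Objective Search (MOS)

An *instance* is a directed graph $G=(S,E)$ with $n$ states, a start state, a goal state and a cost vector in $\mathbb R_{\ge0}^N$ on each edge. All states are reachable from the start. We allow parallel edges, which can be removed by subdivision. The cost of a path is the sum of its edge costs, and a *solution* is a path from start to goal.

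We use the same letter for a path and its cost vector, and write $x\le y$ for component-wise comparison. Removing the cycles of a solution $y$ gives a cycle-free solution $x\le y$. Asymptotic notation treats $N$ as a constant.

Let $A(a,L)$ be the number of vectors in $\{0,\dots,L-1\}^a$ whose entries sum to $\lfloor a(L-1)/2\rfloor$, with $A(0,L)=1$. By the theorem of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk [4], this grid can be partitioned into $A(a,L)$ chains under $\le$. The same quantity bounds the number of non-dominated points in [2]. Vectors of equal sum lie in different chains, and there are at most $aL$ sums, so
$$L^{a-1}/a\le A(a,L)\le L^{a-1}\qquad(a\ge1).$$

### 2.2 Rulebooks

A *rulebook* is a set $R$ of $N$ rules, one for each cost component, with a preorder. Only the strict part $>$ of the preorder matters below. The *superiors* of a rule $r$ form the set
$$U(r)=\{r'\in R: r'>r\}.$$
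This set is *upward closed*, i.e., it contains the superiors of each of its members. We write $x_U$ for the restriction of $x$ to a set $U$ of rules.

A vector $x$ *weakly rule-dominates* $y$, written $x\lesssim y$, if every rule $r$ with $x_r>y_r$ has a superior $r'$ with $x_{r'}<y_{r'}$. This relation is a partial order on vectors [5, Prop. 7], and it contains $\le$. The same definition applies to vectors restricted to an upward closed set. A solution $y$ is *rulebook-optimal* if no solution $x$ of different cost satisfies $x\lesssim y$.

If $x\lesssim y$, the definition gives three facts.

- **(F1)** $x_U\lesssim y_U$ for every upward closed set $U$.
- **(F2)** If $x$ and $y$ agree on $U(r)$, then $x_r\le y_r$.
- **(F3)** If $x\ne y$, then $x_r<y_r$ for some rule $r$.

A rulebook is an *interval order* if its rules can be assigned real intervals so that $r>r'$ exactly when the interval of $r$ lies entirely to the right of that of $r'$. By Fishburn's theorem [6], this holds if and only if $a>c$ and $b>c'$ always imply $a>c'$ or $b>c$.

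## 3 Problem Formulation

We consider arbitrary binary relations $\sqsubseteq$ on $\mathbb R^N_{\ge0}$, and read $x\sqsubseteq y$ as "$x$ may represent $y$".

**Definition 1.** A set of solutions is a *cover* under $\sqsubseteq$ if, for every rulebook-optimal solution $y$, it contains some $x\sqsubseteq y$. It is a *full cover* if this holds for every solution $y$.

**Definition 2 ([9]).** A relation $\sqsubseteq$ is *one-sided transitive* if $x\sqsubseteq y$ and $y\lesssim z$ imply $x\sqsubseteq z$.

For such a relation, a set that represents all cycle-free solutions is a full cover.

In [9], $x$ *ε-rule-dominates* $y$ if every rule $r$ with $x_r>(1+\varepsilon_r)y_r$ has a superior $r'$ with $x_{r'}<(1+\varepsilon_{r'})y_{r'}$. This relation is one-sided transitive [9, Lemma 5].

*Example 1.* Let $r'>r$ and $\varepsilon_{r'}>0$. Let $y$ be the all-ones vector, and obtain $x$ by raising the entry of $r$ to any value. Then $x$ ε-rule-dominates $y$, because the tie at $r'$ counts as an improvement.

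The next definition excludes this behavior, in a strong and in a weak form.

**Definition 3.** Let $F\subseteq R$ be nonempty and let $K\ge1$.

- A pair $(x,y)$ is *$K$-faithful* on $F$ if every $r\in F$ with $x_r>Ky_r$ has a superior $r'$ with $x_{r'}<y_{r'}$. A relation is $K$-faithful on $F$ if all its pairs are.
- An *$(F,K)$-relation* is a one-sided transitive relation $\sqsubseteq$ such that $x_r\le Ky_r$ whenever $x\sqsubseteq y$, $r\in F$, and $x$ and $y$ agree on $U(r)$.

An $(F,K)$-relation only has to let each rule of $F$ break exact ties among its superiors, up to the factor $K$. Every one-sided transitive relation that is $K$-faithful on $F$ is an $(F,K)$-relation. Moreover, $(1+\varepsilon)$-faithfulness on $R$ implies ε-rule-dominance with all tolerances equal to $\varepsilon$.

Our lower bounds on covers hold under every $(F,K)$-relation. Our upper bounds provide full covers under faithful ones.

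**Definition 4.** A set $F\subseteq R$ is *nested* if the sets $U(r)$, $r\in F$, are totally ordered by inclusion.

Fishburn's condition says precisely that $R$ is nested.

**Problem 1 (Faithful Approximate Search under Rulebooks).** Given a rulebook, a set $F$ and a factor $K$, determine the smallest worst-case cover size that an $(F,K)$-relation can achieve, and the time needed to compute such covers.

## 4 Faithful Dominance and Search

This section defines a relation that we will show to be the best possible choice. It then gives a search algorithm for nested $F$.

### 4.1 The Canonical Relation

**Definition 5.** Given $F$ and $K$, we write $x\sqsubseteq^* y$ if, for every $r\in F$,
$$y_{U(r)}\lesssim x_{U(r)}\quad\Longrightarrow\quad x_{U(r)}=y_{U(r)}\ \text{ and }\ x_r\le Ky_r .$$

When $U(r)=\emptyset$, the condition reduces to $x_r\le Ky_r$. Otherwise it also forbids $x$ from being strictly rule-dominated by $y$ on the superiors of $r$, by however small a margin.

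### 4.2 Dimensionality Reduction for Nested Sets

Let $F$ be nested, and let $U_1\subsetneq\dots\subsetneq U_q$ be the distinct sets $U(r)$, $r\in F$. Put $U_0=\emptyset$ and $U_{q+1}=R$. The *blocks* $B_k=U_{k+1}\setminus U_k$, $0\le k\le q$, partition $R$, and only $B_0$ can be empty. For $1\le k\le q$, define the *tier* $F_k$ and its two parts by
$$F_k=\{r\in F:U(r)=U_k\},\qquad P_k=F_k\cap B_k,\qquad Q_k=F_k\setminus B_k .$$
For $k<q$, the set $P_k$ consists of the rules of tier $k$ that outrank the rules of tier $k+1$. Since no rule is its own superior,
$$F_j\cap U_k=\emptyset\ \text{ for } j\ge k,\qquad\text{and}\qquad P_q=F_q. \tag{1}$$

Let $Q=\bigcup_kQ_k$. Choose a *pivot* $p_k$ in each nonempty $P_k$, and let $D$ be $F$ without the pivots. The dimension that remains is
$$d=|D|=|F|-|\{k:P_k\neq\emptyset\}|.$$

List the rules block by block, in the order $B_0,\dots,B_q$, so that every rule follows its superiors and every pivot is first in its block. This is possible because each $U_k$ is upward closed and $U(p_k)=U_k$. Each $U_k$ is then a prefix of the list. Let $\le_{\rm lex}$ be the lexicographic order given by this list.

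For $\gamma>1$, the *$\gamma$-cells* are the sets $\{0\}$, $[1,\gamma]$, $(\gamma,\gamma^2]$, $(\gamma^2,\gamma^3]$, and so on. The operation $\mathsf{trim}_\gamma$ groups a set of paths by the $\gamma$-cells of their entries in $D$, and keeps one $\le_{\rm lex}$-smallest path from each group.

Algorithm 1 adapts the dynamic program of Tsaggouris and Zaroliagis [12], with $\le_{\rm lex}$ in the role of their exact objective. It assumes that nonzero edge costs have been scaled to be at least 1.

> **Algorithm 1** (for $0<\varepsilon\le1$).
> 1. Set $\gamma=1+\varepsilon/(4n)$. Let $X_0(s)$ contain the empty path if $s$ is the start state, and nothing otherwise.
> 2. For $i=1,\dots,n-1$ and each state $s$, collect $X_{i-1}(s)$ and all extensions of a path in $X_{i-1}(s')$ by an edge $(s',s)$. Apply $\mathsf{trim}_\gamma$ to obtain $X_i(s)$.
> 3. Return $\mathsf{trim}_{1+\varepsilon/3}\big(X_{n-1}(s_{\rm goal})\big)$.

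## 5 Theoretical Analysis

We first reduce the study of all $(F,K)$-relations to that of $\sqsubseteq^*$. We then treat the non-nested and nested cases in turn.

### 5.1 One-Sided Transitivity Forces Exactness

**Lemma 1.** *The relation $\sqsubseteq^*$ is one-sided transitive and $K$-faithful on $F$, and it contains $\lesssim$.*

*Proof.* Fix $r\in F$ and put $U=U(r)$. Suppose that $x\sqsubseteq^*y\lesssim z$ and $z_U\lesssim x_U$. By (F1), $y_U\lesssim z_U\lesssim x_U$. Hence $x_U=y_U$ and $x_r\le Ky_r$. Antisymmetry gives $z_U=y_U$, and (F2) gives $y_r\le z_r$. Thus $x_U=z_U$ and $x_r\le Kz_r$, which proves one-sided transitivity.

If $x\sqsubseteq^*y$ and $x$ is smaller than $y$ in no rule of $U$, then $y_U\le x_U$, and so $x_r\le Ky_r$. This proves faithfulness. Finally, $\sqsubseteq^*$ is reflexive, so one-sided transitivity shows that it contains $\lesssim$. ∎

The next lemma is the source of our lower bounds on covers.

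**Lemma 2.** *Let $\sqsubseteq$ be any $(F,K)$-relation. If $x$ has positive entries and $x\sqsubseteq y$, then $x\sqsubseteq^*y$.*

*Proof.* Let $r\in F$ and $U=U(r)$, and suppose that $y_U\lesssim x_U$. If $x_U=y_U$, then $x_r\le Ky_r$ by Definition 3. Otherwise, define $z$ by
$$z_U=x_U,\qquad z_r=x_r/(2K),\qquad z_{r'}=y_{r'}\ \text{ for all other rules } r'.$$
We claim that $y\lesssim z$. The vector $y$ can exceed $z$ only in $U\cup\{r\}$. An excess in $U$ is compensated because $y_U\lesssim z_U$. An excess at $r$ is compensated because, by (F3), $y$ is smaller than $z$ somewhere in $U$.

One-sided transitivity now gives $x\sqsubseteq z$. But $x$ and $z$ agree on $U(r)$ and $x_r>Kz_r$, contradicting Definition 3. ∎

Requiring transitivity on the other side does not help. Suppose instead that $x'\lesssim x\sqsubseteq y$ implies $x'\sqsubseteq y$. The same contradiction then follows by letting $x'$ equal $y$ on $U$, $Ky_r+1$ at $r$, and $x$ elsewhere.

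Call a set of positive vectors *separated* if $x\sqsubseteq^*y$ fails for all distinct members $x$ and $y$.

**Lemma 3.** *If the cost vectors of the solutions form a separated set $X$, then every cover under every $(F,K)$-relation has at least $|X|$ members.*

*Proof.* By Lemma 1, all solutions are rulebook-optimal. By Lemma 2, each can be represented only by a solution of the same cost. ∎

Any finite set $X$ of nonnegative vectors is the set of solution costs of an instance: use one edge from start to goal for each vector.

### 5.2 Sets That Are Not Nested

When $F$ is not nested, Lemma 2 forces two rules to be treated exactly. The classical hard instances for exact bi-objective search [3,7] then apply. Part (c) below shows that the obstruction also arises without any transitivity assumption, if only optimal solutions may be returned.

**Theorem 1.** *Let $F$ be a set of rules that is not nested, and let $K\ge1$.*

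*(a) For every $g\ge1$, there is an instance with $2g+1$ edges and $g$-bit integer edge costs in which every cover under every $(F,K)$-relation has at least $2^g$ members.*

*(b) Unless $\mathrm P=\mathrm{NP}$, there is no $(F,K)$-relation whose covers can be computed in polynomial time, even on instances with at most three rulebook-optimal cost vectors.*

*(c) For every $g\ge1$, there is an instance with $2g+3$ edges and $O(g+\log K)$-bit integer costs with the following property. If a set $C$ of rulebook-optimal solutions contains, for every solution $y$, some $x$ such that $(x,y)$ is $K$-faithful on $F$, then $|C|\ge2^g$.*

*Proof.* Choose $c,c'\in F$ and rules $a\in U(c)\setminus U(c')$ and $b\in U(c')\setminus U(c)$. These four rules are distinct. Indeed, $a=c'$ would give $U(c')\subseteq U(c)$, the case $b=c$ is symmetric, and the other cases are immediate.

Let $x$ and $y$ be vectors that agree outside $\{a,b\}$. If $x_a>y_a$, then $y_{U(c)}\le x_{U(c)}$ and the two restrictions differ, so $x\not\sqsubseteq^*y$. The same argument with $c'$ applies if $x_b>y_b$. Hence, for such vectors,
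$$x\sqsubseteq^*y\ \Longrightarrow\ x\le y. \tag{2}$$

Given positive integers $w_1,\dots,w_g$ with sum $w$, build a graph with one initial edge of cost $(1,\dots,1)$, followed by $g$ stages in series. Stage $j$ has two parallel edges. One costs $w_j$ in rule $a$, the other costs $w_j$ in rule $b$, and their remaining costs are zero. The solutions have $(x_a,x_b)=(1+t,\,1+w-t)$, where $t$ ranges over the subset sums, and all their other entries equal 1.

(a) Take $w_j=2^{j-1}$. The $2^g$ solutions are separated by (2), and Lemma 3 applies.

(b) Take a Subset Sum instance with weights $w_j$ and integer target $0<\tau<w$. Add two edges that bypass all the stages, with $(a,b)$-costs $(0,\,w-\tau+1)$ and $(\tau+1,\,0)$ and zero remaining costs. The first new solution is component-wise at most every solution with $t<\tau$. The second is component-wise at most every solution with $t>\tau$. So there are at most three rulebook-optimal cost vectors.

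If a solution $y$ with $t=\tau$ exists, every solution $x\le y$ has the same cost as $y$. By (2) and Lemmas 1 and 2, $y$ is then rulebook-optimal and its cost occurs in every cover. Inspecting a cover therefore decides the Subset Sum instance.

(c) Take $w_j=2^j$, so that all subset sums are even, and append one more stage with two parallel edges. One costs $\lceil K\rceil$ in both $c$ and $c'$, and the other costs 1 in both $a$ and $b$. On the rules $(a,b,c,c')$, the solutions are
$$y^t=(1+t,\ 1+w-t,\ 1+\lceil K\rceil,\ 1+\lceil K\rceil),\qquad z^t=(2+t,\ 2+w-t,\ 1,\ 1).$$
Since $y^t\lesssim z^t$, the set $C$ contains only solutions of the form $y^s$.

Suppose that $(y^s,z^t)$ is $K$-faithful on $F$. The loss at $c$ can be compensated only at $a$, which gives $s\le t$. The loss at $c'$ can be compensated only at $b$, which gives $s\ge t$. Thus $C$ contains all $2^g$ solutions $y^t$. ∎

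### 5.3 The Exact Size for Nested Sets

In this subsection and the next, $F$ is nested, $K=1+\varepsilon>1$, and the notation is that of Section 4.2.

We build separated sets on two scales. Large differences in the rules of $Q_k$ are balanced by tiny differences in a superior of the next tier. This extends to many tiers the perturbation used for one exact objective in [8, Thm. 2].

**Lemma 4.** *Let $m\ge1$ be an integer, and let $T\subseteq\{0,\dots,J\}^F$. Assume that $t_r\le m-1$ for all $t\in T$ and $r\in Q$, and that each sum $\sum_{r\in P_k}t_r$ is constant on $T$. Let $\delta>0$, and let $\varphi$ satisfy $\varphi(0)=1$ and*
$$\varphi(j+1)>K\big(\varphi(j)+\delta Nm\big)\qquad(0\le j<J).$$
*Fix a rule $b_k\in B_k$ for each $1\le k\le q$. Define $v(t)$ by giving each $r\in F$ the value $\varphi(t_r)$ and every other rule the value 1, and then adding $\delta\sum_{r\in Q_k}(m-1-t_r)$ to the entry of $b_k$ for each $k$. Then the vectors $v(t)$, $t\in T$, are distinct and form a separated set.*

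*Proof.* Let $x=v(t)$ and $y=v(t')$ with $t\neq t'$. As $\sqsubseteq^*$ is reflexive, it suffices to show that $x\not\sqsubseteq^*y$. Let $F_k$ be the first tier on which $t$ and $t'$ differ. By (1), and because $b_j\in U_k$ only for $j<k$, the vectors $x$ and $y$ agree on $U_k$. There are two cases.

- *Some $r\in F_k$ has $t_r>t'_r$.* The amount added to any entry is less than $\delta Nm$, so $x_r\ge\varphi(t'_r+1)>Ky_r$. Definition 5 fails at $r$.

- *Every $r\in F_k$ has $t_r\le t'_r$.* The sums over $P_k$ are equal, so $t$ and $t'$ agree on $P_k$ and differ on $Q_k$. In particular, $k<q$. By (1), the rules of $F$ in $U_{k+1}$ lie in $F_1\cup\dots\cup F_{k-1}\cup P_k$, where $t$ and $t'$ agree. Also, $b_j\in U_{k+1}$ only for $j\le k$. Hence $x$ and $y$ differ on $U_{k+1}$ only at $b_k$, where $x$ is larger. Definition 5 fails at every rule of $F_{k+1}$. ∎

This construction is extremal.

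**Theorem 2.** *Let $F$ be nested, $W>1$ and $L=\lceil\log_KW\rceil$, and put*
$$\sigma=L^{|Q|}\prod_{k=1}^qA(|P_k|,L)=\Theta(L^d).$$
*Consider the instances whose cycle-free solutions have all entries in $[1,W]$. Each of them has a full cover under $\sqsubseteq^*$ with at most $\sigma$ members. In one of them, every cover under every $(F,K)$-relation has at least $\sigma$ members.*

*Proof.* For the lower bound, apply Lemma 4 with $m=L$ and $J=L-1$. Let $T$ consist of all $t\in\{0,\dots,L-1\}^F$ whose sum over each $P_k$ is $\lfloor|P_k|(L-1)/2\rfloor$, so that $|T|=\sigma$. Since $K^{L-1}<W$, there is a $\beta>K$ with $\beta^{L-1}<W$. Put $\varphi(j)=\beta^j$. For small enough $\delta$, the hypothesis of Lemma 4 holds and all entries lie in $[1,W]$. Lemma 3 gives the bound.

For the upper bound, let $\lambda(v)=\max\{0,\lceil\log_Kv\rceil-1\}\in\{0,\dots,L-1\}$ for $v\in[1,W]$. If $\lambda(v)\le\lambda(v')$, then $v\le Kv'$. If $\lambda(v)<\lambda(v')$, then $v<v'$.

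Partition each grid $\{0,\dots,L-1\}^{P_k}$ into $A(|P_k|,L)$ chains. Put two cycle-free solutions in the same class if their $\lambda$-values agree on $Q$ and, for every $k$, their vectors of $\lambda$-values on $P_k$ lie in the same chain. There are at most $\sigma$ classes.

Let $\Lambda_k(x)=\sum_{r\in P_k}\lambda(x_r)$. From each class, select a solution $x$ with the lexicographically smallest key
$$\big(x_{B_0},\ \Lambda_1(x),\ x_{B_1},\ \dots,\ \Lambda_q(x),\ x_{B_q}\big),$$
where each block is listed as in Section 4.2. Let $y$ be in the same class, and let $r\in F_k$. We check Definition 5 at $r$.

- *The vectors $x$ and $y$ agree on $U_k$.* Their keys then agree before $\Lambda_k$, so $\Lambda_k(x)\le\Lambda_k(y)$. Because they share a chain, $\lambda(x_{r'})\le\lambda(y_{r'})$ for all $r'\in P_k$. On $Q_k$, their $\lambda$-values are equal. Hence $x_r\le Ky_r$.

- *They differ on $U_k$.* Their keys then first differ before $\Lambda_k$. If this happens at a rule $r'\in U_k$, then $x_{r'}<y_{r'}$, and the vectors agree on $U(r')$, which is listed earlier. If it happens at $\Lambda_j$ with $j<k$, then some $r'\in P_j\subseteq U_k$ has $x_{r'}<y_{r'}$, and the vectors agree on $U(r')=U_j$. In both cases, (F2) shows that $y_{U_k}\not\lesssim x_{U_k}$.

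Thus $x\sqsubseteq^*y$, and the selected solutions form a full cover. ∎

### 5.4 Running Time for Nested Sets

To analyze Algorithm 1, we need a relation under which successive errors multiply. For $\kappa\ge1$, write $x\trianglelefteq_\kappa y$ if $x\le_{\rm lex}y$ and, in addition, $x_r\le\kappa y_r$ for every $r\in F$ such that $x$ and $y$ agree on $U(r)$.

**Lemma 5.** *For nested $F$, the following hold.*

1. *If $x\lesssim y$, then $x\trianglelefteq_1y$.*
2. *If $x\trianglelefteq_\kappa y\trianglelefteq_{\kappa'}z$, then $x\trianglelefteq_{\kappa\kappa'}z$.*
3. *If $x\trianglelefteq_\kappa y$ and $u\ge0$, then $x+u\trianglelefteq_\kappa y+u$.*
4. *The relation $\trianglelefteq_\kappa$ is one-sided transitive and $\kappa$-faithful on $F$.*
5. *If $\mathsf{trim}_\gamma$ keeps $x$ from the group of $y$, then $x\trianglelefteq_\gamma y$.*

*Proof.* (1) At the first listed rule where $x$ and $y$ differ, they agree on all superiors. Both conditions therefore follow from (F2).

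(2) We have $x\le_{\rm lex}y\le_{\rm lex}z$. If $x$ and $z$ agree on the prefix $U(r)$, then so does $y$, and $x_r\le\kappa y_r\le\kappa\kappa'z_r$.

(3) Adding $u$ changes neither the lexicographic order nor the set of tied rules. Also, $x_r\le\kappa y_r$ implies $x_r+u_r\le\kappa(y_r+u_r)$.

(4) One-sided transitivity follows from items 1 and 2. If $x\trianglelefteq_\kappa y$ and $x_r>\kappa y_r$ for some $r\in F$, then $x$ and $y$ differ on the prefix $U(r)$. At their first difference, $x$ is smaller.

(5) We have $x\le_{\rm lex}y$, and $x_r\le\gamma y_r$ for $r\in D$. A pivot $p_k$ immediately follows the prefix $U(p_k)$, so agreement on that prefix implies $x_{p_k}\le y_{p_k}$. ∎

**Theorem 3.** *Let $F$ be nested and $0<\varepsilon\le1$.*

*(a) Suppose that nonzero edge costs are at least 1, and that $W>1$ bounds the entries of all paths with fewer than $n$ edges. Put $L=\lceil\log_{1+\varepsilon}W\rceil$. Algorithm 1 returns a full cover under $\trianglelefteq_{1+\varepsilon}$ with at most $(3L+1)^d$ members. It uses $O\big(n|E|(nL)^d\log(2nL)\big)$ arithmetic operations.*

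*(b) Suppose that $1/\varepsilon\ge4N$ is an integer. There is an instance with $O(\log(1/\varepsilon))$ edges and $O(\log(1/\varepsilon))$-bit rational costs in which every cover under every $(F,1+\varepsilon)$-relation has at least $(8N\varepsilon)^{-d}$ members. Hence, for no $d'<d$ can such covers be computed in time $\varepsilon^{-d'}$ times a polynomial in the input length.*

*Proof.* (a) We claim that for every path $y$ from the start to $s$ with at most $i$ edges, $X_i(s)$ contains some $x\trianglelefteq_{\gamma^i}y$. This is clear for $i=0$. For $i\ge1$, the set collected in Step 2 contains some $x'\trianglelefteq_{\gamma^{i-1}}y$. If $y$ has fewer than $i$ edges, this is the induction hypothesis. Otherwise, apply the hypothesis to $y$ without its last edge and use Lemma 5(3). Items 5 and 2 of Lemma 5 complete the induction.

For $\varepsilon\le1$, we have $\gamma^{n-1}\le e^{\varepsilon/4}\le1+\varepsilon/3$ and $(1+\varepsilon/3)^2\le1+\varepsilon$. The output therefore represents every cycle-free solution under $\trianglelefteq_{1+\varepsilon}$, and so it is a full cover.

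Since $(1+\varepsilon/3)^3\ge1+\varepsilon$, the output has at most $(3L+1)^d$ members. Since $\gamma^{4n}\ge1+\varepsilon$, each $X_i(s)$ has at most $(4nL+1)^d$ members. Locating cells by binary search gives the stated number of operations.

(b) Let $m$ be the largest power of two with $4\varepsilon Nm\le1$, so that $m>1/(8N\varepsilon)$. Let the entries $t_r$, $r\in D$, range freely over $\{0,\dots,m-1\}$, and set
$$t_{p_k}=\sum_{r\in P_k\setminus\{p_k\}}(m-1-t_r).$$
Take $J=Nm-1$, $\varphi(j)=1+4\varepsilon j$ and $\delta=\varepsilon/(Nm)$. For $j\le J$ we have $\varphi(j)+\varepsilon\le2$, and hence
$$(1+\varepsilon)(\varphi(j)+\varepsilon)\le\varphi(j)+3\varepsilon<\varphi(j+1).$$
Lemma 4 gives a separated set of $m^d$ vectors.

Each entry of $v(t)$ is 1 plus a nonnegative linear combination of the numbers $t_r$ and $m-1-t_r$, $r\in D$. These vectors are therefore exactly the solution costs of the following graph. It starts with one all-ones edge, followed by a stage of two parallel edges for each binary digit of each $t_r$, $r\in D$. The edge for digit value 1 carries the cost contributed by that digit through $t_r$. The edge for digit value 0 carries the cost contributed through $m-1-t_r$. There are $d\log_2m$ stages, and Lemma 3 applies. ∎

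When $F=R$, the output of Algorithm 1 also meets the guarantee of [9]. When $F\neq R$, that guarantee can be retained by trimming on all $N$ rules instead of $D$, which replaces the exponent $d$ by $N$. The same induction then also gives $x\le(1+\varepsilon)y$.

### 5.5 Beyond Interval Orders

We now take $F=R$ and measure the blow-up of Theorem 1 in terms of the largest cost. Let $\mathcal U=\{U(r):r\in R\}$, let $\ell$ be the number of sets in a longest chain of $\mathcal U$ under inclusion, and put
$$\mu=|\mathcal U|-\ell .$$
Thus $\mu=0$ exactly for interval orders.

A rulebook is *series-parallel* if it can be built from single rules by two operations: placing two rulebooks side by side with no priorities between them, and placing one entirely above another.

**Theorem 4.** *Let $F=R$, fix $K>1$, and let $M\ge2$ be an integer. Consider the instances whose cycle-free solutions have all entries in $\{1,\dots,M\}$. Each of them has a full cover under $\sqsubseteq^*$ of size $O(M^\mu\log^NM)$. If the rulebook is series-parallel, then in one of them every cover under every $(R,K)$-relation has size $\Omega(M^\mu)$.*

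*Proof.* For the upper bound, fix a longest chain $\mathcal C\subseteq\mathcal U$. List the rules so that every rule follows its superiors and every set in $\mathcal C$ is a prefix. Group the cycle-free solutions by the $K$-cells of all their entries and by the exact sums $\sum_{r\in U}x_r$ for $U\in\mathcal U\setminus\mathcal C$. There are at most $(NM)^\mu\lceil\log_KM\rceil^N$ groups. Select a lexicographically smallest $x$ from each group.

Let $y$ be in the same group, and suppose that $y_{U(r)}\lesssim x_{U(r)}$. Since $x_r\le Ky_r$, we need only show that the two restrictions are equal. If they are not, choose an inclusion-minimal $U\in\mathcal U$ with $U\subseteq U(r)$ on which $x$ and $y$ differ. Every $r'\in U$ has $U(r')\subsetneq U$, so (F2) gives $y_U\le x_U$. If $U\notin\mathcal C$, this contradicts the equality of the sums. If $U\in\mathcal C$, it contradicts the choice of $x$.

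For the lower bound, we first show that every nonempty $U\in\mathcal U$ contains a rule $\rho(U)$ such that
$$\rho(U)\in U'\in\mathcal U\ \Longrightarrow\ U\subseteq U'. \tag{3}$$
This is vacuous for a single rule, and it is preserved when rulebooks are placed side by side. Suppose that $R_1$ is placed above $R_2$, and let $\mathcal U_1$ and $\mathcal U_2$ be their families. Then $\mathcal U=\mathcal U_1\cup\{R_1\cup U:U\in\mathcal U_2\}$. Keep the earlier choices on $\mathcal U_1$, and put $\rho(R_1\cup U)=\rho(U)$ for nonempty $U\in\mathcal U_2$. Let $\rho(R_1)$ be a minimal rule of $R_1$, which lies in no member of $\mathcal U_1$. This proves (3), which also shows that $\rho$ is injective.

Define the *level* of $U\in\mathcal U$ as the number of sets in a longest chain of $\mathcal U$ strictly below $U$. The empty set has level 0. The other $|\mathcal U|-1$ sets fill the levels $1,\dots,\ell-1$, with $n_j\ge1$ sets on level $j$.

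Give the rules $\rho(U)$ values in $\{1,\dots,M\}$ in all possible ways such that the values on level $j$ sum to $n_j+\lfloor n_j(M-1)/2\rfloor$. Give all other rules the value 1. This yields $\prod_jA(n_j,M)=\Omega(M^\mu)$ vectors.

Let $x\ne y$ be two of them. On the first level where they differ, the equality of the sums gives a set $U$ with $x_{\rho(U)}>y_{\rho(U)}$. By (3), every other rule $\rho(U')$ in $U$ has $U'\subsetneq U$, and so belongs to a lower level. Hence $x$ and $y$ differ on $U$ only at $\rho(U)$, and $x\not\sqsubseteq^*y$. Lemma 3 applies. ∎

Finally, we collect the results for $F=R$ into a characterization.

**Theorem 5.** *For a fixed rulebook and instances with additive rational costs, the following are equivalent.*

1. *The rulebook is an interval order.*
2. *For some $K\ge1$, there is an $(R,K)$-relation under which every instance has a cover of size polynomial in the input length.*
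3. *For every rational $\varepsilon\in(0,1]$, there is a one-sided transitive relation, $(1+\varepsilon)$-faithful on $R$, whose full covers can be computed in time polynomial in the input length and $1/\varepsilon$.*
4. *For some $K\ge1$, every instance has a polynomial-size set of rulebook-optimal solutions that contains, for every solution $y$, some $x$ such that $(x,y)$ is $K$-faithful on $R$.*

*Proof.* Assume statement 1, so that $R$ is nested. After scaling the costs, $\log W$ is polynomial in the input length. Theorem 3(a) and Lemma 5(4) then give statement 3, which implies statement 2.

For statement 4, replace each returned solution $x$ by a rulebook-optimal solution $x'\lesssim x$. One exists because there are finitely many cycle-free solutions. By items 1 and 2 of Lemma 5, the new set is still a full cover under the faithful relation $\trianglelefteq_{1+\varepsilon}$.

If statement 1 fails, then $R$ is not nested. Theorem 1(a) refutes statement 2, and hence statement 3. Theorem 1(c) refutes statement 4. ∎

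## 6 Examples

The table lists the worst-case cover size for $F=R$ and solution costs in $[1,W]$, where $L=\lceil\log_{1+\varepsilon}W\rceil$. The first five rows evaluate Theorem 2. The last follows from the proof of Theorem 1(a) by scaling down the stage costs.

| Priorities | Worst-case size |
|---|---|
| Total order | $1$ |
| $r_1>r_2,r_3$ | $L$ |
| $r_4>r_1,r_2,r_3$ | $\lceil 3L^2/4\rceil$ |
| $r_3\sim r_4$, both above $r_1$ and $r_2$ | $L^2$ |
| $r_i>r_j$ exactly when $j\ge i+2$, with $N\ge3$ | $L^{N-2}$ |
| Only $r_1>r_2$ and $r_3>r_4$ | not bounded in terms of $L$ |

Rows two to four are the hierarchies used in the experiments of [9], so the guarantee can be made faithful for all of them.

For row four, this cannot be achieved with polynomial-size covers by tuning the tolerances of ε-rule-dominance. By Example 1, faithfulness would require $\varepsilon_{r_3}=\varepsilon_{r_4}=0$. A cover would then have to contain the exact Pareto front of these two rules, which can be exponentially large. Under $\sqsubseteq^*$, $L^2$ solutions suffice.

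In the last row, one can bound the losses in $\{r_1,r_2,r_3\}$ or in $\{r_1,r_3,r_4\}$, but not in $r_2$ and $r_4$ together. In general, a largest nested set of rules corresponds to a heaviest chain in $\mathcal U$, where each set $U$ is weighted by the number of rules $r$ with $U(r)=U$. It can be found by one longest-path computation in an acyclic graph.

## 7 Conclusions

We determined how much can be guaranteed about lower-priority rules while retaining one-sided transitivity and polynomial-size solution sets. Bounding the loss in a rule forces an exact comparison on its superiors, and these comparisons can all be met by a small set precisely when the sets of superiors are nested. For interval orders, ε-rule-dominance can therefore be replaced by a faithful relation with a fully polynomial search algorithm. For all other rulebooks, no one-sided transitive definition achieves this.

Two questions remain. We have not determined the exponent of $M$ in Theorem 4 for rulebooks that are neither interval orders nor series-parallel. Our bounds are also worst-case bounds, and the behavior of the faithful relations within a best-first search on practical roadmaps has yet to be evaluated.
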